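\documentclass[graybox]{svmult}
\usepackage{mathptmx,amsmath,amssymb,enumerate}
\smartqed
\DeclareMathOperator{\var}{var}
\newcommand{\ME}{\mathsf E}
\newcommand{\RR}{\mathbb R}
\newcommand{\LL}{\mathcal L}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title*{Information lost by discrete observations in drift estimation for Gaussian processes: a time shift and an entropy formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Information lost by discrete observations}
\institute{}
\maketitle

\abstract{We study maximum likelihood estimation in the model $X_t=\theta G(t)+B_t$, where $B$ is a Gaussian process with stationary increments whose spectral density satisfies Szeg\H{o}'s condition. First, for linear drift we prove that if the ratio of two spectral densities is $1+O(\lambda^2)$ at zero, then their Fisher informations differ asymptotically by an explicit shift of the observation time. Neither density needs any regularity. Second, we show that sampling with step $\Delta$ costs asymptotically as much as shortening the continuous record by $\kappa\Delta$. Here $\kappa$ is an integrated Kullback--Leibler divergence between the aliasing distributions of the Wiener process and of the noise. For linear drift and a growing interval, this cost is always a lower bound, and it is exact under conditions near the frequencies aliased to zero. For a fixed interval it is exact if the density varies regularly at infinity with index $1-2H$, $0<H<1$, and the drift is of class $C^3$ and lies outside a subspace of codimension two. The applications include the model with two independent fractional Brownian motions with arbitrary Hurst indices, and the second term in Adenstedt's theorem.}

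\section{Introduction}

Likelihood theory for Gaussian processes is often developed for a continuous record, whereas data come at discrete times. We ask how much is lost in passing from the former to the latter. Consider the model
\begin{equation}\label{eq:model}
X_t=\theta G(t)+B_t,\qquad G(t)=\int_0^tg(s)\,ds,\qquad 0\le t\le T,
\end{equation}
where $B$ is a centered Gaussian process with stationary increments and known covariance, $B_0=0$. Let $\hat\theta_T$ be the maximum likelihood estimator (MLE) of $\theta$ based on the whole trajectory. Let $\hat\theta^{(N)}$ be the MLE based on $X_\Delta,\dots,X_{N\Delta}$, where $N\Delta=T$.

Two classical examples with $G(t)=t$ suggest the form of the answer. If $B$ is a Wiener process, then both estimators equal $X_T/T$, the Fisher information is $T$, and sampling costs nothing. If $B$ is the integral of a stationary process with covariance $\frac12e^{-|t|}$, then the information in the continuous record is $T+2$, see \cite{Gren}. In the second example, a change of the spectrum away from zero acts as a change of the observation time.

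Mishura, Ralchenko and Shklyar \cite{NA,MRS} proved that $\hat\theta^{(N)}\to\hat\theta_T$ in mean square for fixed $T$, provided that a certain integral equation is solvable in $L_2[0,T]$. In \cite{MRS} they verified this condition for the sum of two independent fractional Brownian motions with $1/2<H_1\le3/4$ and $H_1<H_2<1$. They gave no rate of convergence. The estimator $\hat\theta_T$ is explicit for one fractional Brownian motion \cite{NVV}; for mixed models it is found from integral equations \cite{CCK,MRY}.

In the present paper we determine the loss without solving any such equation. Throughout, the spectral density $w$ of the noise satisfies Szeg\H{o}'s condition. There are three main results.
\begin{enumerate}
\item The shift in the second example is a general phenomenon. For linear drift, if $w_2/w_1=1+O(\lambda^2)$ at zero, then a record of length $T$ with noise $w_2$ is as informative as a record of length $T-\tau+o(1)$ with noise $w_1$, as $T\to\infty$. Here
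\begin{equation}\label{eq:tau}
\tau=\tau(w_1,w_2)=\frac1\pi\int_\RR\log\frac{w_2(\lambda)}{w_1(\lambda)}\,\frac{d\lambda}{\lambda^2}
\end{equation}
(Theorem~\ref{th:shift}). The densities may vanish, blow up or oscillate at zero and elsewhere.
\item For linear drift, fixed $\Delta$ and $N\to\infty$, sampling costs at least $\kappa\Delta$ units of time, where $\kappa$ is the entropy integral \eqref{eq:kappa}. Under conditions near the frequencies aliased to zero, it costs exactly this much (Theorem~\ref{th:long}).
\item Let $T$ be fixed, and let $w$ vary regularly at infinity with index $1-2H$, $0<H<1$. Then sampling costs asymptotically as much as cutting off $\kappa(H)\Delta/2$ at each end of the record. The explicit constant $\kappa(H)$ is the same for all such noises and for all $g\in C^2[0,T]$ outside a subspace of codimension two (Theorem~\ref{th:infill}).
\end{enumerate}
Unequally spaced observations and noises with non-stationary increments are not considered.

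The first-order behaviour of the variance of the best linear estimator of a mean goes back to Grenander \cite{Gren} and Adenstedt \cite{Ad}; see the survey \cite{Gin}. M\'at\'e, Nevai and Totik \cite{MNT} treated the equivalent problem for Christoffel functions under Szeg\H{o}'s condition. A bounded shift of time, which is a deficiency in the sense of \cite{HL}, is invisible at that order. Finer asymptotics of orthogonal polynomials are known for densities that are smooth apart from finitely many power singularities and jumps \cite{DIK}. To our knowledge, no second-order result without regularity was available.

Sampling errors for integrals of a process against a regular function were studied in \cite{SY,Ritter} and, for fractional smoothness, in \cite{Stein}. They are of order $N^{-1-2H}$. These results do not cover the MLE, whose weight function is in general singular at the ends of the interval. For fractional Brownian motion a correction of order $1/N$ was observed numerically in \cite{Greb}. Integrals of the type \eqref{eq:tau} also occur in continuity corrections for boundary crossing by random walks \cite{Sieg}.

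Our proofs use de Branges spaces \cite{dB,DM}, which were applied to fractional processes in \cite{DZZ}. The main step is a local estimate of a Wronskian formed from two reproducing kernels and their Cauchy transforms. Pairing a kernel with its Cauchy transform is an idea from the Riemann--Hilbert approach to orthogonal polynomials \cite{FIK,DIK}.

Section~\ref{sec:cont} compares continuous-time estimators for two noises. Section~\ref{sec:discr} contains the results on sampling, and Section~\ref{sec:appl} applies them to particular models. The proofs are given in the appendices.

\section{Comparison of estimators for continuous-time observations}\label{sec:cont}

\begin{definition}
An even measurable function $w\ge0$ is a \emph{weight of order} $m\in\mathbb N$ if
\[
\int_\RR\frac{w(\lambda)}{(1+\lambda^2)^m}\,d\lambda<\infty
\quad\text{and}\quad
\int_\RR\frac{|\log w(\lambda)|}{1+\lambda^2}\,d\lambda<\infty .
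\]
A \emph{weight} is a weight of some order.
\end{definition}
The second requirement is Szeg\H{o}'s condition. Write $\hat f(\lambda)=\int f(t)e^{i\lambda t}dt$ and $\|\Psi\|_w^2=\frac1{2\pi}\int_\RR|\Psi|^2w\,d\lambda$. Our standing assumption on the noise is the following.
\begin{enumerate}[\bf(A)]
\item There is a weight $w$ of order $1$ such that $\var\int f\,dB=\|\hat f\|_w^2$ for all step functions $f$.
\end{enumerate}
For the Wiener process $w=1$. Weights of higher order describe generalized stationary noises.

Let $\LL_T=\LL_T(w)$ be the closure of $\{\hat f: f\in C_c^\infty(-T/2,T/2)\}$ in the norm $\|\cdot\|_w$, and put
\[
I_w(T)=\sup\left\{|\hat f(0)|^2/\|\hat f\|_w^2:\ 0\ne f\in C_c^\infty(-T/2,T/2)\right\}.
\]
This quantity is finite by \eqref{eq:eval} below. It is nondecreasing in $T$ and nonincreasing in $w$, and
\begin{equation}\label{eq:scale}
I_{aw(\cdot/\ell)}(T/\ell)=I_w(T)/(a\ell),\qquad a,\ell>0 .
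\end{equation}
For weights of order $1$, step functions give the same closure, by dominated convergence.

We recall the standard facts on Gaussian shift models. The Fisher information in a set of increments of $X$ is the supremum of $(\int fg)^2/\|\hat f\|_w^2$ over the step functions $f$ generated by these increments. If it is finite and positive, then the MLE is unbiased and normal, and its variance is the reciprocal of the information. In particular, $\var\hat\theta_T=1/I_w(T)$ for $G(t)=t$. Moreover,
\begin{equation}\label{eq:diff}
\ME\bigl(\hat\theta^{(N)}-\hat\theta_T\bigr)^2=\var\hat\theta^{(N)}-\var\hat\theta_T .
\end{equation}

The notation $J=I_w(T-\tau+o(1))$ will mean that, for every $\eps>0$, eventually
\[
I_w(T-\tau-\eps)<J<I_w(T-\tau+\eps).
\]

\begin{theorem}[A change of the spectrum is a shift of time]\label{th:shift}
Let $w_1,w_2$ be weights such that $w_2(\lambda)/w_1(\lambda)=1+O(|\lambda|^\gamma)$ as $\lambda\to0$. Assume that either
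\begin{enumerate}[(a)]
\item $\gamma=2$, or
\item $\gamma>1$ and $w_1$ varies regularly at zero with index greater than $-1$.
\end{enumerate}
Then, with $\tau$ defined by \eqref{eq:tau},
\[
I_{w_2}(T)=I_{w_1}\bigl(T-\tau+o(1)\bigr),\qquad T\to\infty .
\]
\end{theorem}

\begin{remark}
The value $\gamma=1$ cannot be allowed. Indeed, $w_2=(1+|\lambda|)w_1$ dominates $(1+|\lambda|\mathsf 1_{|\lambda|>\eps})w_1$, and the shift for the latter weight tends to infinity as $\eps\to0$.
\end{remark}

\section{Loss of information for discrete-time observations}\label{sec:discr}

Put $\lambda_k=\lambda+2\pi k$. Sampling with step $\Delta$ makes the frequencies $\lambda_k/\Delta$, $k\in\mathbb Z$, indistinguishable. Their shares in the spectrum of the sampled increments are
\[
p_k(\lambda)=\frac{w(\lambda_k/\Delta)\lambda_k^{-2}}{\sum_jw(\lambda_j/\Delta)\lambda_j^{-2}} .
\]
We call $(p_k)$ the \emph{aliasing distribution}. For the Wiener process it equals
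\[
q_k(\lambda)=4\sin^2(\lambda/2)\,\lambda_k^{-2}.
\]
Define
\begin{equation}\label{eq:kappa}
\kappa_\Delta(w)=\frac1{4\pi}\int_{-\pi}^{\pi}\ \sum_{k\in\mathbb Z}q_k(\lambda)\log\frac{q_k(\lambda)}{p_k(\lambda)}\ \frac{d\lambda}{\sin^2(\lambda/2)}\in[0,\infty].
\end{equation}
The sum is a Kullback--Leibler divergence. Hence $\kappa_\Delta(w)=0$ if and only if $w$ has period $2\pi/\Delta$.

\begin{theorem}[Cost of sampling on a growing interval]\label{th:long}
Let (A) hold, let $G(t)=t$, and let $\Delta>0$ be fixed. Put $I^{(N)}=1/\var\hat\theta^{(N)}$ and $T=N\Delta$.
\begin{enumerate}
\item For every real $b<\kappa_\Delta(w)$ we have $I^{(N)}<I_w(T-b\Delta)$ for all large $N$.
\item Suppose that $\sum_{k\ne0}k^{-2}w(\lambda_k/\Delta)$ is bounded near $\lambda=0$. Suppose also that either $w$ is bounded away from zero near the origin, or $w$ varies regularly at zero with index in $(-1,1)$. Then $\kappa_\Delta(w)<\infty$ and
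\[
I^{(N)}=I_w\bigl(T-\kappa_\Delta(w)\Delta+o(1)\bigr),\qquad N\to\infty .
\]
\end{enumerate}
\end{theorem}

For $w=|\lambda|^{1-2H}$ the number \eqref{eq:kappa} does not depend on $\Delta$. By \eqref{eq:kappatau} and \eqref{eq:sinc} below, it equals
\begin{equation}\label{eq:kappaH}
\kappa(H)=\frac1{\pi^2}\int_0^\infty\log\Biggl(\sum_{k\in\mathbb Z}\Bigl|1+\frac kx\Bigr|^{-1-2H}\Biggr)\frac{dx}{x^2}-1 .
\end{equation}
This function is finite on $(0,1)$, is strictly convex by H\"older's inequality, and vanishes only at $H=1/2$.

Now let $T$ be fixed and let the drift be general. Denote by $I_g$ and $I_g^{(N)}$ the informations in the continuous and in the sampled record. Let $\delta_g(\ell)$ be the amount by which $I_g$ decreases if only the increments of $X$ on $[\ell/2,T-\ell/2]$ are observed.

\begin{theorem}[Cost of sampling on a fixed interval]\label{th:infill}
Let (A) hold, and let $w$ vary regularly at infinity with index $1-2H$, where $0<H<1$. Fix $T>0$ and put $\Delta=T/N$. There is a subspace $\mathcal N\subset C^2[0,T]$ of codimension two, containing no nonzero affine function, with the following properties.
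\begin{enumerate}
\item If $g\in C^2[0,T]\setminus\mathcal N$, then $\delta_g$ varies regularly at zero with index $1$, and
\[
\lim_{N\to\infty}\frac{I_g-I_g^{(N)}}{\delta_g(\Delta)}=\kappa(H).
\]
In particular, $I_g-I_g^{(N)}\sim\delta_g(\kappa(H)\Delta)$ if $H\ne1/2$.
\item If $g\in\mathcal N$, then $I_g-I_g^{(N)}$ and $\delta_g(\Delta)$ are $O(\Delta^\gamma)$ for every $\gamma<\min(2,1+2H)$.
\end{enumerate}
\end{theorem}

Note that the linear drift always falls under the first case.

\section{Application to particular models}\label{sec:appl}

\subsection{The model with fractional Brownian motion}

Let $X_t=\theta t+B^H_t$, so that $w(\lambda)=\Gamma(2H+1)\sin(\pi H)|\lambda|^{1-2H}$. The variance of $\hat\theta_T$ is known \cite{NVV}. Theorem~\ref{th:long} and self-similarity give the following.

\begin{corollary}
For every $H\in(0,1)$, as $N\to\infty$,
\[
\var\hat\theta^{(N)}=\frac{2H\,\Gamma(3-2H)\Gamma(H+\frac12)}{\Gamma(\frac32-H)}\,\Delta^{2H-2}\bigl(N-\kappa(H)+o(1)\bigr)^{2H-2}.
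\]
\end{corollary}

\subsection{The model with two independent fractional Brownian motions}

Let
\begin{equation}\label{eq:two}
X_t=\theta t+B^{H_1}_t+B^{H_2}_t,\qquad 0<H_1<H_2<1 .
\end{equation}
This includes the mixed fractional Brownian motion. The error $\hat\theta_T-\theta$ is a sum of independent integrals with respect to $B^{H_1}$ and $B^{H_2}$. Denote their variances by $V_1(T)$ and $V_2(T)$. In this model no relation between $N$ and $\Delta$ is needed.

\begin{theorem}\label{th:two}
In the model \eqref{eq:two}, for every $\eps>0$ there is $N_0$ such that for all $N\ge N_0$ and all $\Delta>0$
\[
I_w\bigl((N-\kappa_\Delta(w)-\eps)\Delta\bigr)<I^{(N)}<I_w\bigl((N-\kappa_\Delta(w)+\eps)\Delta\bigr).
\]
Here $\kappa_\Delta(w)$ tends to $\kappa(H_1)$ as $\Delta\to0$ and to $\kappa(H_2)$ as $\Delta\to\infty$. For fixed $T=N\Delta$,
\begin{equation}\label{eq:tworate}
\lim_{N\to\infty}N\,\ME\bigl(\hat\theta^{(N)}-\hat\theta_T\bigr)^2=2\kappa(H_1)\bigl[(1-H_1)V_1(T)+(1-H_2)V_2(T)\bigr].
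\end{equation}
\end{theorem}

The limit \eqref{eq:tworate} vanishes only if the rougher component is a Wiener process.

\subsection{The mean of a stationary sequence}

Let $Y_k=\theta+\xi_k$, where $\xi$ is a centered real stationary sequence with spectral density $\frac1{2\pi}|1-e^{i\lambda}|^{-2d}\phi(\lambda)$, $d<1/2$.

\begin{corollary}[Second term in Adenstedt's theorem]
Let $\log\phi\in L_1[-\pi,\pi]$, and let $\phi(\lambda)=1+O(|\lambda|^\gamma)$ at zero for some $\gamma>1$. Then the best linear unbiased estimator of $\theta$ based on $Y_1,\dots,Y_N$ has variance
\[
\frac{\Gamma(1-2d)\Gamma(2-2d)}{\Gamma(1-d)^2}\Biggl(N-d-\frac1{4\pi}\int_{-\pi}^\pi\frac{\log\phi(\lambda)}{\sin^2(\lambda/2)}\,d\lambda+o(1)\Biggr)^{2d-1}.
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:shift} to $w_1=|\lambda|^{-2d}$ and the periodic weight $w_2=|1-e^{i\lambda}|^{-2d}\phi$. By Lemma~\ref{lem:fold} below, the variance is $1/I_{w_2}(N)$. By \eqref{eq:scale}, $I_{w_1}(T)=I_{w_1}(1)T^{1-2d}$, and the constant is identified by the first-order result of \cite{Ad} for $\phi=1$. The shift is computed from \eqref{eq:sinc} and the identity $\sum_kq_k=1$.\qed
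\end{proof}

\appendix

\section{Comparison of reproducing kernels}

This appendix proves Proposition~\ref{prop:comp}, a version of Theorem~\ref{th:shift} in which the weights may vary with the length of the interval. We write $w_n\to w$ if, for some $m$, all these functions are weights of order $m$ and
\[
\int_\RR\left(\frac{|w_n-w|}{(1+\lambda^2)^m}+\frac{|\log w_n-\log w|}{1+\lambda^2}\right)d\lambda\to0 .
\]
The dilation $(w,\ell)\mapsto w(\cdot/\ell)$ is continuous for this convergence. Below $z=x+iy$, and constants $C$ do not depend on $n$.

\subsection{The reproducing kernel}

Let $D$ be the outer function in the upper half-plane with $|D|^2=w$ on $\RR$ and $D(i)>0$. Then
\begin{equation}\label{eq:D}
\log D(iy)=\frac y{2\pi}\int_\RR\frac{\log w(\lambda)}{\lambda^2+y^2}\,d\lambda .
\end{equation}
By the Beurling--Lax theorem, the functions $D\hat f$, $f\in C_c^\infty(0,\infty)$, are dense in the Hardy space $\mathbb H^2$, which we equip with the norm $\|\cdot\|_1$. Hence
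\begin{equation}\label{eq:szego}
2y\sup_{f\in C_c^\infty(0,\infty)}\frac{|\hat f(z)|^2}{\|\hat f\|_w^2}=\frac1{|D(z)|^2},\qquad y>0 .
\end{equation}
For $\Psi=\hat f$ with $f\in C_c^\infty(-T/2,T/2)$ it follows that
\[
|\Psi(z)|\le e^{T|y|/2}(2|y|)^{-1/2}|D(x+i|y|)|^{-1}\|\Psi\|_w .
\]
The Poisson formula gives
\begin{equation}\label{eq:area}
\iint_{|z|<R,\ y>0}\bigl|\log|D(z)|\bigr|\,dx\,dy\le C_R\int_\RR\frac{|\log w|}{1+\lambda^2}\,d\lambda .
\end{equation}
Since $\log|\Psi|$ is subharmonic, we obtain
\begin{equation}\label{eq:eval}
\sup_{|z|\le R}|\Psi(z)|\le C\|\Psi\|_w ,
\end{equation}
where $C$ depends only on upper bounds for $R$, $T$ and the last integral in \eqref{eq:area}.

Thus $\LL_T$ is a space of entire functions with a reproducing kernel $K(z,\cdot)$. The map $\Psi\mapsto\overline{\Psi(\bar\lambda)}$ is an isometry of this space. If $\Psi\in\LL_T$ vanishes at a nonreal point $z$, then $\Psi/(\lambda-z)\in\LL_T$. This is clear for transforms of test functions and follows in general by approximation. So $\LL_T$ satisfies the axioms of de Branges. By \cite[Theorem~23 and its proof]{dB} and the evenness of $w$,
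\begin{equation}\label{eq:kernel}
K(z,\lambda)=\frac{E(\lambda)\overline{E(z)}-E(-\lambda)\overline{E(-z)}}{-i(\lambda-\bar z)},
\qquad
E(\lambda)=\frac{(1-i\lambda)K(i,\lambda)}{\sqrt{2K(i,i)}},
\end{equation}
and $E(-\bar z)=\overline{E(z)}$. Put
\[
P(z)=e^{iTz/2}E(z),\qquad \Theta(z)=E(-z)/E(z),\qquad c=E(0).
\]
Then \eqref{eq:kernel} yields
\begin{equation}\label{eq:diag}
|P(z)|^2\bigl(1-|\Theta(z)|^2\bigr)=2y\sup_{f\in C_c^\infty(0,T)}\frac{|\hat f(z)|^2}{\|\hat f\|_w^2},\qquad y>0 .
\end{equation}
In the upper half-plane $E$ has no zeros and $|\Theta|<1$. Also $\Theta(i)=0$, and $|\Theta|=1$ on $\RR$. Since $K(0,0)>0$ and $E(iy)>0$, we have $c>0$.

The function $F=K(0,\cdot)$ is even, is real on $\RR$, and has only real zeros. It satisfies
\begin{equation}\label{eq:F}
F(z)=c\,e^{-iTz/2}P(z)\frac{1-\Theta(z)}{-iz},\qquad F(0)=\|F\|_w^2=I_w(T).
\end{equation}
For nonreal $z$ define
\[
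M(z)=\frac1{2\pi}\int_\RR\frac{\lambda F^2w}{\lambda-z}\,d\lambda=\frac1{2\pi}\int_\RR\frac{\lambda^2F^2w}{\lambda^2-z^2}\,d\lambda .
\]
If $\Psi\in\LL_T$, then the function $\lambda\bigl(\Psi(\lambda)F(z)-F(\lambda)\Psi(z)\bigr)/(\lambda-z)$ belongs to $\LL_T$ and vanishes at $\lambda=0$. It is therefore orthogonal to $F$, that is,
\begin{equation}\label{eq:second}
\frac{M(z)}{F(z)}\,\Psi(z)=\frac1{2\pi}\int_\RR\frac{\lambda\Psi Fw}{\lambda-z}\,d\lambda .
\end{equation}

The next lemma is a form of Szeg\H{o}'s classical asymptotics.

\begin{lemma}\label{lem:sz}
Let $w_n\to w$ and $T_n\to\infty$. Then $P_nD_n\to1$ in $L_2(d\lambda/(1+\lambda^2))$, and for $y>0$
\[
P_n(z)\to1/D(z),\qquad\Theta_n(z)\to0,\qquad M_n(iy)/c_n^2\to1/y .
\]
\end{lemma}
\begin{proof}
Clearly $D_n(z)\to D(z)$. Using a fixed $f$ in \eqref{eq:diag} and then \eqref{eq:szego}, we get
\begin{equation}\label{eq:liminf}
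\liminf_n|P_n(z)|^2\bigl(1-|\Theta_n(z)|^2\bigr)\ge|D(z)|^{-2}.
\end{equation}
By \eqref{eq:kernel}, $\sqrt2P_nD_n/(1-i\lambda)$ is a unit vector in $\mathbb H^2$. Its inner product with the unit vector $\sqrt2/(1-i\lambda)$ is $P_n(i)D_n(i)$, which tends to $1$ by \eqref{eq:liminf}. This proves the assertions on $P_n$, and then \eqref{eq:liminf} gives $\Theta_n(z)\to0$.

Poisson kernels span a dense subspace of $L_1(\RR)$, so $\Theta_n\to0$ weakly$^*$ in $L_\infty(\RR)$. On the real line
\begin{equation}\label{eq:real}
\lambda^2F_n^2w_n=2c_n^2|P_nD_n|^2(1-\operatorname{Re}\Theta_n).
\end{equation}
Hence $M_n(iy)/c_n^2\to\frac1\pi\int_\RR(\lambda^2+y^2)^{-1}d\lambda=1/y$.\qed
\end{proof}

\subsection{The Wronskian}

Lemma~\ref{lem:sz} says nothing about the point $z=0$, where the information is computed. We reach this point through a combination of two kernels that is almost analytic across the real line.

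\begin{proposition}\label{prop:wr}
For $j=1,2$ let $w_{j,n}\to w_j$ and $T_{j,n}\to\infty$, where $T_{1,n}-T_{2,n}=b$ is constant. Let $F_j,c_j,\dots$ correspond to $(w_{j,n},T_{j,n})$. Assume that the integral \eqref{eq:tau} converges absolutely and that
\begin{equation}\label{eq:UI}
\lim_{\eps\to0}\limsup_{n\to\infty}\nu_n(\eps)=0,\qquad
\nu_n(\eps):=\frac1{c_1c_2}\int_{-\eps}^\eps|F_1F_2|\,|w_{2,n}-w_{1,n}|\,d\lambda .
\end{equation}
Then
\[
I_{w_{1,n}}(T_{1,n})-I_{w_{2,n}}(T_{2,n})=c_1c_2\bigl(b+\tau(w_1,w_2)+o(1)\bigr).
\]
\end{proposition}
\begin{proof}
Choose $r\in(0,1/2)$ such that $\nu_n(r)\le1$ for large $n$. For nonreal $z$ define the even functions
\begin{gather*}
W_n(z)=\frac1{c_1c_2}\left(\frac{F_1(z)}{F_2(z)}M_2(z)-\frac{F_2(z)}{F_1(z)}M_1(z)\right),\\
J_n(z)=\frac1{2\pi c_1c_2}\int_{-r}^r\frac{\lambda F_1F_2\,(w_{2,n}-w_{1,n})}{\lambda-z}\,d\lambda .
\end{gather*}

\emph{Step 1: analytic continuation.} Let $\Psi$ be the transform of a fixed probability density in $C_c^\infty(-\frac12,\frac12)$. Then $|\Psi(z)|\ge2-e^{1/2}>0$ for $|z|\le1$. By \eqref{eq:second},
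\begin{equation}\label{eq:term}
\frac{F_1(z)}{F_2(z)}M_2(z)=\frac{F_1(z)}{\Psi(z)}\,\frac1{2\pi}\int_\RR\frac{\lambda\Psi F_2w_{2,n}}{\lambda-z}\,d\lambda .
\end{equation}
The difference quotient of $F_1/\Psi$ is analytic in the unit disc. Therefore \eqref{eq:term} differs from $\frac1{2\pi}\int_{-r}^r\lambda F_1F_2w_{2,n}(\lambda-z)^{-1}d\lambda$ by a function analytic in $|z|<r$. The same holds with the indices interchanged. So $A_n=W_n-J_n$ extends analytically to the disc $|z|<r$.

Let $z=iy\to0$. Since $|\lambda/(\lambda-iy)|\le1$, the right-hand side of \eqref{eq:term} tends to $F_1(0)\langle\Psi,F_2\rangle/\Psi(0)=F_1(0)$. Thus
\begin{equation}\label{eq:W0}
W_n(0):=\lim_{y\downarrow0}W_n(iy)=\frac{I_{w_{1,n}}(T_{1,n})-I_{w_{2,n}}(T_{2,n})}{c_1c_2}.
\end{equation}

\emph{Step 2: a uniform bound.} Let $|z|<r$ and $y>0$. The $\mathbb H^2$ bound in the proof of Lemma~\ref{lem:sz} gives $|P_jD_j|(z)\le Cy^{-1/2}$. Taking $\hat f=e^{i\lambda/2}\Psi$ in \eqref{eq:diag}, we get $|P_j(z)|\ge y^{1/2}/C$. By the Schwarz lemma $|\Theta_j(z)|\le|z-i|/|z+i|$, whence $y/C\le|1-\Theta_j(z)|\le2$. By \eqref{eq:real}, $|M_j(z)|\le Cc_j^2y^{-2}$. Finally, $|J_n(z)|\le1/y$. Together with \eqref{eq:F}, these estimates give
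\[
|A_n(z)|\le Cy^{-4}\bigl(1+|D_1(z)|^{-1}+|D_2(z)|^{-1}\bigr).
\]
By \eqref{eq:area} and evenness, the integrals of $\log^+|A_n|$ over the disc are bounded in $n$. By subharmonicity, $|A_n|\le C$ on $|z|\le r/2$. Hence $|A_n(iy)-A_n(0)|\le Cy$ for $0<y<r/4$.

The increment of $J_n$ between $0$ and $iy$ involves the factor $y/|\lambda-iy|$. This factor is at most $1$, and it is at most $\sqrt y$ for $|\lambda|\ge\sqrt y$. Consequently,
\begin{equation}\label{eq:equi}
|W_n(iy)-W_n(0)|\le Cy+\nu_n(\sqrt y)+\sqrt y .
\end{equation}

\emph{Step 3: the limit.} By \eqref{eq:F}, Lemma~\ref{lem:sz} and \eqref{eq:D}, for fixed $y>0$
\[
\lim_nW_n(iy)=\frac2y\sinh\left[\frac y2\left(b+\frac1\pi\int_\RR\frac{\log(w_2/w_1)}{\lambda^2+y^2}\,d\lambda\right)\right].
\]
The right-hand side tends to $b+\tau$ as $y\to0$. By \eqref{eq:equi} and \eqref{eq:UI}, $W_n(0)\to b+\tau$. It remains to use \eqref{eq:W0}.\qed
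\end{proof}

The following consequence says that the information is locally linear in $T$. For a fixed weight, a quantitative statement of this kind is contained in \cite{BD}.

\begin{corollary}\label{cor:lin}
If $w_n\to w$ and $T_n\to\infty$, then for every real $b$
\[
I_{w_n}(T_n+b)-I_{w_n}(T_n)=c_n^2\bigl(b+o(1)\bigr).
\]
\end{corollary}
\begin{proof}
Let $c(b)$ correspond to $(w_n,T_n+b)$. Take $b,b'>0$, and apply Proposition~\ref{prop:wr} with equal weights to the three pairs of lengths among $T_n-b'$, $T_n$, $T_n+b$. The increments of $I_{w_n}$ add up, so
\[
b+b'+o(1)=\bigl(b+o(1)\bigr)\frac{c(0)}{c(-b')}+\bigl(b'+o(1)\bigr)\frac{c(0)}{c(b)} .
\]
Hence $\limsup c(0)/c(b)\le1+b/b'$. Since $b'$ is arbitrary, this upper limit is at most $1$. In the same way $\limsup c(0)/c(-b')\le1$. The displayed relation now forces both ratios to tend to $1$, and Proposition~\ref{prop:wr} gives the claim.\qed
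\end{proof}

\subsection{Low frequencies}

\begin{definition}
A sequence $(w_n,T_n)$ is \emph{scale-compact} if the following holds for any $\ell_n\in[1,T_n]$: every subsequence has a further subsequence along which suitable constant multiples of $w_n(\cdot/\ell_n)$ converge to a weight.
\end{definition}
By continuity of dilations, this property is preserved when $T_n\to\infty$ is replaced by $T_n+b$.

\begin{lemma}\label{lem:low}
Let $w_n\to w$, $T_n\to\infty$, and let $(w_n,T_n)$ be scale-compact. Fix $R>0$ and $1<\beta<\gamma$. Then for large $n$, all $\Psi\in\LL_{T_n}(w_n)$ and all $\eps\in(0,1)$,
\begin{gather}
\sup_{|\lambda|\le R/T_n}|\Psi|^2\int_{-R/T_n}^{R/T_n}w_n\,d\lambda\le C\int_\RR\frac{T_n^2\lambda^2}{1+T_n^2\lambda^2}|\Psi|^2w_n\,d\lambda,\label{eq:sup}\\
I_{w_n}(T_n)\le CT_n^\beta c_n^2,\qquad
\int_{-\eps}^\eps|\lambda|^\gamma F_n^2w_n\,d\lambda\le C\eps^{\gamma-\beta}c_n^2 .\label{eq:low}
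\end{gather}
\end{lemma}
\begin{proof}
Inequality \eqref{eq:sup} is invariant under dilations and under multiplication of the weight by a constant. By scale-compactness it suffices to prove it for length $1$ and a convergent sequence of weights $v_n$. In that case it follows from \eqref{eq:eval} for the weights $\lambda^2v_n/(1+\lambda^2)$.

Put
\[
\Phi_n(\ell)=M_n(i/\ell)=\frac1{2\pi}\int_\RR\frac{\ell^2\lambda^2}{1+\ell^2\lambda^2}F_n^2w_n\,d\lambda .
\]
This function increases, and $\Phi_n(2\ell)\le4\Phi_n(\ell)$. By \eqref{eq:sup} with $R=1$,
\begin{equation}\label{eq:top}
\Phi_n(\ell)\le I_{w_n}(T_n)\le C\Phi_n(T_n).
\end{equation}
We claim that there is $L$ such that $\Phi_n(2\ell)\le2^\beta\Phi_n(\ell)$ for all large $n$ and $1\le\ell\le T_n/L$. Otherwise the inequality fails along a subsequence, at points $\ell_n\ge1$ with $T_n/\ell_n\to\infty$. We may assume that multiples of $w_n(\cdot/\ell_n)$ converge. Lemma~\ref{lem:sz}, applied to these weights and the lengths $T_n/\ell_n$, gives $\Phi_n(2\ell_n)/\Phi_n(\ell_n)\to2$. This is a contradiction.

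Since $\Phi_n(1)\sim c_n^2$, we conclude that $\Phi_n(\ell)\le C\ell^\beta c_n^2$ for $1\le\ell\le T_n$. By \eqref{eq:top}, the same bound holds for all $\ell\ge1$, and the first inequality in \eqref{eq:low} follows. For $\eta\le1$,
\[
\int_{\eta\le|\lambda|\le2\eta}|\lambda|^\gamma F_n^2w_n\,d\lambda\le C\eta^\gamma\Phi_n(1/\eta)\le C\eta^{\gamma-\beta}c_n^2 .
\]
Summation over $\eta=2^{-k}\eps$, $k\ge1$, gives the second inequality.\qed
\end{proof}

\subsection{The shift for varying weights}

\begin{proposition}\label{prop:comp}
Let $w_{j,n}\to w_j$ for $j=1,2$, let $T_n\to\infty$, and let $r>0$. Assume one of the following conditions.
\begin{enumerate}[(a)]
\item $|w_{2,n}-w_{1,n}|\le C\lambda^2w_{1,n}$ for $|\lambda|<r$.
\item The sequence $(w_{1,n},T_n)$ is scale-compact, and for some $\gamma>1$ and some $0\le\rho_n\le C/T_n$
\begin{gather*}
|w_{2,n}-w_{1,n}|\le C|\lambda|^\gamma w_{1,n}\quad\text{for }\rho_n\le|\lambda|<r,\\
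\int_{-\rho_n}^{\rho_n}|w_{2,n}-w_{1,n}|\,d\lambda\le CT_n^{-\gamma}\int_{-\rho_n}^{\rho_n}w_{1,n}\,d\lambda .
\end{gather*}
\end{enumerate}
Then $I_{w_{2,n}}(T_n)=I_{w_{1,n}}\bigl(T_n-\tau(w_1,w_2)+o(1)\bigr)$.
\end{proposition}
\begin{proof}
The pointwise bounds pass to the limit, so the integral \eqref{eq:tau} converges absolutely. Decrease $r$ so that the factors $C\lambda^2$ and $C|\lambda|^\gamma$ in these bounds are at most $1/2$.

(a) Take the lengths $T_n+b$ and $T_n$. By \eqref{eq:real} and Lemma~\ref{lem:sz}, for $\eps<r$
\[
\nu_n(\eps)\le C\int_{-\eps}^\eps|P_1D_1|\,|P_2D_2|\,d\lambda\to2C\eps .
\]
So Proposition~\ref{prop:wr} applies. For $b\ne-\tau$, the difference $I_{w_{1,n}}(T_n+b)-I_{w_{2,n}}(T_n)$ eventually has the sign of $b+\tau$. This is the assertion.

(b) Let $u_n=w_{1,n}$ on $(-\rho_n,\rho_n)$ and $u_n=w_{2,n}$ elsewhere. Then $u_n\to w_2$ by uniform integrability, and $|u_n/w_{1,n}-1|\le C|\lambda|^\gamma$ on $(-r,r)$.

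We check that $(u_n,T_n)$ is scale-compact. For bounded $\ell_n$ this follows from the continuity of dilations. Suppose that $\ell_n\to\infty$ and $a_nw_{1,n}(\cdot/\ell_n)\to v$. On $|\lambda|<r\ell_n$ the ratio $(u_n/w_{1,n})(\lambda/\ell_n)$ lies in $[\frac12,\frac32]$ and tends to $1$ locally uniformly. On $|\lambda|\ge r\ell_n$ a change of variables shows that the integral of $\lambda^{-2}|\log(u_n/w_{1,n})(\lambda/\ell_n)|$ is $O(1/\ell_n)$. It also shows that, for large $m$,
\[
\int_{|\lambda|\ge r\ell_n}\frac{a_nu_n(\lambda/\ell_n)}{\lambda^{2m}}\,d\lambda\le C\int_{|\lambda|\ge r\ell_n}\frac{a_nw_{1,n}(\lambda/\ell_n)}{\lambda^{2m}}\,d\lambda\to0 .
\]
Hence $a_nu_n(\cdot/\ell_n)\to v$.

By \eqref{eq:low} and the Cauchy--Schwarz inequality, the pair $(w_{1,n},u_n)$ satisfies \eqref{eq:UI} for any lengths $T_n+b_1$ and $T_n+b_2$. As in case (a), for every $b$
\begin{equation}\label{eq:u}
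I_{u_n}(T_n+b)=I_{w_{1,n}}\bigl(T_n+b-\tau+o(1)\bigr).
\end{equation}
By \eqref{eq:sup} for $u_n$ and the integral condition in (b), we have $\|\Psi\|^2_{w_{2,n}}=(1+O(T_n^{-\gamma}))\|\Psi\|_{u_n}^2$ uniformly on $\LL_{T_n}$. Let $c_n$ correspond to $(u_n,T_n)$. Then \eqref{eq:low} gives
\[
|I_{w_{2,n}}(T_n)-I_{u_n}(T_n)|\le CT_n^{-\gamma}I_{u_n}(T_n)=o(c_n^2).
\]
By Corollary~\ref{cor:lin}, $I_{w_{2,n}}(T_n)=I_{u_n}(T_n+o(1))$. Together with \eqref{eq:u}, this completes the proof.\qed
\end{proof}

\section{Proofs of the main results}

We use Potter's bounds \cite[Theorem~1.5.6]{BGT}. If $w$ varies regularly at infinity with index $\alpha$ and $\eps>0$, then
\[
w(\lambda)/w(\mu)\le2\max\bigl\{(\lambda/\mu)^{\alpha+\eps},(\lambda/\mu)^{\alpha-\eps}\bigr\}
\]
for all sufficiently large $\lambda,\mu$. The analogous statement holds at zero.

\subsection{The proof of Theorem \ref{th:shift}}

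Apply Proposition~\ref{prop:comp} to constant sequences of weights, with $\rho_n=0$. In case (b) we must verify scale-compactness. Let $\alpha>-1$ be the index of $w_1$, and take an order $m$ with $2m-1>\alpha$. It suffices to show that
\[
w_1(\lambda/\ell)/w_1(1/\ell)\to|\lambda|^\alpha\quad\text{as weights, when }\ell\to\infty .
\]
For small $r$, Potter's bounds give dominated convergence on $|\lambda|<r\ell$. The remaining region contributes $O\bigl(\ell^{1-2m}/w_1(1/\ell)\bigr)+O(\ell^{-1}\log\ell)+o(1)$, which tends to zero.\qed

\subsection{Sampling as a change of the spectrum}

For a weight $v$ of order $1$, define the $2\pi$-periodic function
\[
\bar v(\lambda)=\sum_{k\in\mathbb Z}q_k(\lambda)v(\lambda_k).
\]
Its Fourier coefficients are the covariances of the unit-step increments of the noise with density $v$.

\begin{lemma}\label{lem:fold}
\begin{enumerate}
\item Let $u$ be a $2\pi$-periodic weight, and let $\Gamma^{(N)}$ be the $N\times N$ Toeplitz matrix of its Fourier coefficients. Then $I_u(N)=\mathbf 1^\top(\Gamma^{(N)})^{-1}\mathbf 1$. In particular, $I^{(N)}=I_{\bar w}(N)$ for $\Delta=1$.
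\item The map $v\mapsto\bar v$ takes weights of order $1$ continuously to weights of order $1$, and
\begin{equation}\label{eq:kappatau}
\kappa_1(v)=\frac1\pi\int_\RR\log\frac{\bar v(\lambda)}{v(\lambda)}\,\frac{d\lambda}{\lambda^2}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
For a real $f\in C_c^\infty(0,N)$ put $\mathbf f_s=(f(s+k))_{k=0}^{N-1}$. Then
\[
\|\hat f\|_u^2=\int_0^1\mathbf f_s^\top\Gamma^{(N)}\mathbf f_s\,ds,\qquad\hat f(0)=\int_0^1\mathbf 1^\top\mathbf f_s\,ds .
\]
Both expressions are continuous on $L_2(0,N)$. By the Cauchy--Schwarz inequality, the ratio defining $I_u(N)$ is maximal for $\mathbf f_s\equiv(\Gamma^{(N)})^{-1}\mathbf 1$. This proves the first statement.

Next, $\int_{-\pi}^\pi|\bar v_n-\bar v|\le\int_\RR q_0|v_n-v|$. On $[-\pi,\pi]$ the bounds $\log(q_0v_n)\le\log\bar v_n\le\bar v_n$ give uniform integrability of the logarithms. So $\bar v$ is a weight and depends continuously on $v$. Since $\bar v/v\ge q_0=1-O(\lambda^2)$, the negative part of the integrand in \eqref{eq:kappatau} is integrable. We may therefore fold the integral onto $[-\pi,\pi]$. It remains to use $\lambda_k^{-2}=q_k/(4\sin^2(\lambda/2))$ and $\bar v(\lambda)/v(\lambda_k)=q_k/p_k$.\qed
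\end{proof}

Applying \eqref{eq:D} to $D(z)=(e^{iz}-1)/(iz)$ and letting $y\to0$, we also find
\begin{equation}\label{eq:sinc}
\frac1\pi\int_\RR\frac{\log q_0(\lambda)}{\lambda^2}\,d\lambda=-1 .
\end{equation}

\subsection{The proof of Theorem \ref{th:long}}

By scaling, assume that $\Delta=1$. Let $u=q_0w$ on $(-\eps,\eps)$ and $u=\bar w$ elsewhere. Then $u\le\bar w$. By Lemma~\ref{lem:fold} and Theorem~\ref{th:shift}(a),
\[
I^{(N)}\le I_u(N)=I_w\bigl(N-\tau(w,u)+o(1)\bigr).
\]
By \eqref{eq:kappatau}, $\tau(w,u)\to\kappa_1(w)$ as $\eps\to0$. This proves the first statement.

Under the assumptions of the second statement, $\bar w/w=1+O(\lambda^2+\lambda^2/w)$ at zero. This is $1+O(\lambda^2)$ if $w$ is bounded below. In the regularly varying case it is $1+O(|\lambda|^\gamma)$ for some $\gamma>1$. Apply Theorem~\ref{th:shift} to the pair $(w,\bar w)$.\qed

\subsection{The proof of Theorem \ref{th:infill}}

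Move the origin to the middle of the observation interval. Put $\alpha=1-2H$, and fix $1<\gamma<\min(2,1+2H)$. Take $\eps>0$ with $|\alpha|+\eps<1$ and $\alpha+\eps<2-\gamma$. Let Potter's bounds hold for $\lambda,\mu\ge R$.

\medskip
\emph{Step 1: the functions $g=1$ and $g=t$.} Let $v_\Delta=w(\cdot/\Delta)/w(1/\Delta)$. Then $v_\Delta\to|\lambda|^\alpha$ as weights of order $1$, when $\Delta\to0$. Indeed, Potter's bounds apply on $|\lambda|\ge R\Delta$. The remaining interval contributes $O(\Delta/w(1/\Delta))+O(\Delta|\log\Delta|)+o(1)$.

For $g=t$, the even part of a test function $f$ does not change $\int fg$ and can only increase the norm. So it suffices to use functions with zero integral, $f=k'$. Then $\int tf=-\int k$ and $\|\hat f\|_w=\|\hat k\|_{\lambda^2w}$. For step functions on the unit grid, write similarly $f_j=k_j-k_{j-1}$ with $k_0=k_N=0$. Thus, after rescaling to unit step, the continuous and the discrete informations for $g=t^j$, $j=0,1$, are $I_{w_{1,N}}(N)$ and $I_{w_{2,N}}(N-j)$, up to a common factor. Here
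\[
w_{1,N}=\lambda^{2j}v_\Delta,\qquad w_{2,N}=\bigl(2\sin(\lambda/2)\bigr)^{2j}\,\bar v_\Delta .
\]

We verify condition (b) of Proposition~\ref{prop:comp} with $\rho_N=R\Delta$. Both sequences of weights converge. The first is scale-compact, because $v_\Delta(\cdot/\ell)$ is a multiple of $w(\cdot/(\ell\Delta))$ and $\ell\Delta\le T$. On $|\lambda|\le1$,
\[
|w_{2,N}-w_{1,N}|\le C\lambda^{2+2j}(1+v_\Delta).
\]
For $R\Delta\le|\lambda|\le1$ we have $v_\Delta\ge|\lambda|^{2-\gamma}/2$, which gives the pointwise condition. The ratio of the two integrals over $(-R\Delta,R\Delta)$ is at most $C\Delta^2(1+w(1/\Delta))\le C\Delta^\gamma$. By \eqref{eq:kappatau} and \eqref{eq:sinc}, the shift is $\kappa(H)-j$. Hence in both cases
\[
I_{w_{2,N}}(N-j)=I_{w_{1,N}}\bigl(N-\kappa(H)+o(1)\bigr).
\]
Corollary~\ref{cor:lin} applies to the weights $\lambda^{2j}v_\ell$ and the lengths $T/\ell$ as $\ell\to0$. We conclude that, for $g=1$ and $g=t$,
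\begin{equation}\label{eq:basic}
\frac{\delta_g(b\ell)}{\delta_g(\ell)}\to b\quad(b>0),\qquad\frac{I_g-I_g^{(N)}}{\delta_g(\Delta)}\to\kappa(H).
\end{equation}
In particular, $\delta_g(\ell)=\ell^{1+o(1)}$ for these two functions.

\medskip
\emph{Step 2: approximation of smoother elements.} Let $\mathcal S_N\subset\LL_T$ consist of the transforms of step functions on the sampling grid. We show that for $k\in C_c^\infty(-T/2,T/2)$, $\ell\le T/2$ and large $N$
\begin{equation}\label{eq:flat}
\operatorname{dist}(\hat k,\LL_{T-\ell})\le C\ell\|\lambda\hat k\|_w,\qquad
\operatorname{dist}(\hat k,\mathcal S_N)\le C\Delta^{\gamma/2}\|\lambda\hat k\|_w .
\end{equation}
By \eqref{eq:eval} for the weight $\lambda^2w$,
\begin{equation}\label{eq:poin}
\|\hat k\|_w\le C\|\lambda\hat k\|_w .
\end{equation}
Again by \eqref{eq:eval}, the weight $w(\max(|\lambda|,R))$ gives an equivalent norm on $\LL_T$. In this step we replace $w$ by that weight.

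Now $w(\lambda)\le C(1+|\lambda-\mu|)w(\mu)$ for all $\lambda,\mu$. So multiplication of $f$ by a fixed test function is bounded for the norm $\|\hat f\|_w$. The dilations $f\mapsto f(s\,\cdot)$, $1\le s\le2$, are uniformly bounded too. The first estimate in \eqref{eq:flat} then follows from
\[
k(\rho t)-k(t)=\int_1^\rho tk'(st)\,ds,\qquad\rho=T/(T-\ell).
\]

For the second estimate, rescale to unit step and put the origin at a grid point. For $|\lambda|\le\pi$, the weight $v=v_\Delta$ satisfies
\[
C^{-1}|\lambda|^{2-\gamma}\le v(\lambda)\le C|\lambda|^{-1},\qquad
\sum_{j\ne0}\frac{v(\lambda_j)+1/v(\lambda_j)}{\lambda_j^2}\le C .
\]
Put $U_j=\lambda_j\hat k(\lambda_j)$ and $U=\sum_jq_jU_j$. The step function formed by the cell averages of $k$ is its orthogonal projection in $L_2(\RR)$, and its transform is $U/\lambda$. Let $S=\sum_{j\ne0}|U_j|^2v(\lambda_j)\lambda_j^{-2}$. By the Cauchy--Schwarz inequality, $|U_0-U|\le C\lambda^2(|U_0|+\sqrt S)$. Therefore the squared error is
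\[
\frac1{2\pi}\int_{-\pi}^\pi\sum_j|U_j-U|^2\frac{v(\lambda_j)}{\lambda_j^2}\,d\lambda
\le C\int_{-\pi}^\pi\bigl(|U_0|^2+S\bigr)d\lambda\le C\int_\RR|\lambda|^\gamma|\hat k|^2v\,d\lambda .
\]
Returning to the original scale and using \eqref{eq:poin}, we obtain \eqref{eq:flat}.

\medskip
\emph{Step 3: a general drift.} The equivalent weight of Step 2 is bounded below by a multiple of $(1+\lambda^2)^{-1}$. Hence, for every $g\in C^1$, there is $h_g\in\LL_T$ with $\langle\hat f,h_g\rangle_w=\int fg$. The two losses are
\[
I_g-I_g^{(N)}=\operatorname{dist}^2(h_g,\mathcal S_N),\qquad\delta_g(\ell)=\operatorname{dist}^2(h_g,\LL_{T-\ell}).
\]

Let $g\in C^2$. Since $h_1(0)=I_w(T)>0$, there is a unique real $a_1$ with $h_{g'-a_1}(0)=0$. The functions $-i\lambda\hat k$, $k\in C_c^\infty(-T/2,T/2)$, are dense in $\{\Psi\in\LL_T:\Psi(0)=0\}$. By \eqref{eq:poin}, the function $h^\circ=h_{g'-a_1}/(-i\lambda)$ is therefore a limit of functions $\hat k$ in the norm with weight $(1+\lambda^2)w$. So it satisfies \eqref{eq:flat}. For every test function $k$,
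\[
\langle-i\lambda\hat k,h^\circ\rangle_w=-\langle\hat k,h_{g'-a_1}\rangle_w=\int k'(t)\bigl(g(t)-a_1t\bigr)\,dt .
\]
Thus $h_g-a_1h_t-h^\circ$ is orthogonal to all elements that vanish at zero. This means that
\[
h_g=a_0h_1+a_1h_t+h^\circ
\]
for some real $a_0$. The map $g\mapsto(a_0,a_1)$ is linear and sends $a_0+a_1t$ to $(a_0,a_1)$. Let $\mathcal N$ be its kernel. The second statement of the theorem follows from \eqref{eq:flat}.

The function $h_1$ is even and $h_t$ is odd, while $\mathcal S_N$ and $\LL_{T-\ell}$ are invariant under reflection. So each squared distance for $a_0h_1+a_1h_t$ is the sum of the squared distances for the two terms. If $(a_0,a_1)\ne0$, then \eqref{eq:basic} holds for $a_0+a_1t$, and $\delta_{a_0+a_1t}(\ell)=\ell^{1+o(1)}$. By \eqref{eq:flat}, adding $h^\circ$ changes the two distances by $O(\ell)$ and $O(\Delta^{\gamma/2})$. These changes are negligible because $\gamma>1$. Hence \eqref{eq:basic} holds for $g$.\qed

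\subsection{The proof of Theorem \ref{th:two}}

Every dilation of $w$ is a multiple of one of the weights
\[
v_s=s|\lambda|^{1-2H_1}+(1-s)|\lambda|^{1-2H_2},\qquad 0\le s\le1 .
\]
This family is compact. Moreover, $|\bar v_s/v_s-1|\le C|\lambda|^\gamma$ on $|\lambda|\le1$, uniformly in $s$, with $\gamma=\min(2,1+2H_1)$. By Lemma~\ref{lem:fold}, $\kappa_1(v_s)$ is continuous in $s$. This gives the two limits of $\kappa_\Delta(w)$.

If the first assertion failed, it would fail along a sequence $N\to\infty$ with convergent parameters $s_N$. This contradicts Proposition~\ref{prop:comp}(b) for the pairs $(v_{s_N},\bar v_{s_N})$.

Finally, let $Q_j(f)=\var\int_0^1f\,dB^{H_j}$. By self-similarity,
\[
V(T):=\var\hat\theta_T=\min\Bigl\{T^{2H_1-2}Q_1(f)+T^{2H_2-2}Q_2(f):\ \textstyle\int_0^1f=1\Bigr\},
\]
where $f$ ranges over the completion of the step functions for the form $Q_1+Q_2$. On this Hilbert space the form being minimized is bounded, coercive and smooth in $T$. Hence $V$ is smooth, and its derivative is found by differentiating the form at the minimizer:
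\[
-TV'(T)=(2-2H_1)V_1(T)+(2-2H_2)V_2(T).
\]
By the first assertion, $\var\hat\theta^{(N)}=V\bigl(T-(\kappa(H_1)+o(1))T/N\bigr)$. Now \eqref{eq:diff} gives \eqref{eq:tworate}.\qed

\begin{thebibliography}{99}

\bibitem{Ad} Adenstedt, R.K.: On large-sample estimation for the mean of a stationary random sequence. Ann. Statist. \textbf{2}, 1095--1107 (1974)

\bibitem{BD} Bessonov, R., Denisov, S.: A spectral Szeg\H{o} theorem on the real line. Adv. Math. \textbf{359}, 106851 (2020)

\bibitem{BGT} Bingham, N.H., Goldie, C.M., Teugels, J.L.: Regular Variation. Cambridge University Press (1987)

\bibitem{dB} de Branges, L.: Hilbert Spaces of Entire Functions. Prentice-Hall (1968)

\bibitem{CCK} Cai, C., Chigansky, P., Kleptsyna, M.: Mixed Gaussian processes: a filtering approach. Ann. Probab. \textbf{44}, 3032--3075 (2016)

\bibitem{DIK} Deift, P., Its, A., Krasovsky, I.: Asymptotics of Toeplitz, Hankel, and Toeplitz+Hankel determinants with Fisher--Hartwig singularities. Ann. of Math. \textbf{174}, 1243--1299 (2011)

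\bibitem{DM} Dym, H., McKean, H.P.: Gaussian Processes, Function Theory, and the Inverse Spectral Problem. Academic Press (1976)

\bibitem{DZZ} Dzhaparidze, K., van Zanten, H., Zareba, P.: Representations of fractional Brownian motion using vibrating strings. Stochastic Process. Appl. \textbf{115}, 1928--1953 (2005)

\bibitem{FIK} Fokas, A.S., Its, A.R., Kitaev, A.V.: The isomonodromy approach to matrix models in 2D quantum gravity. Comm. Math. Phys. \textbf{147}, 395--430 (1992)

\bibitem{Gin} Ginovyan, M.S.: Asymptotic behavior of the variance of the BLUE for the mean of stationary processes. arXiv:2604.17705 (2026)

\bibitem{Greb} Grebenkov, D.S.: Optimal and sub-optimal quadratic forms for non-centered Gaussian processes. arXiv:1307.0185 (2013)

\bibitem{Gren} Grenander, U.: Stochastic processes and statistical inference. Ark. Mat. \textbf{1}, 195--277 (1950)

\bibitem{HL} Hodges, J.L., Lehmann, E.L.: Deficiency. Ann. Math. Statist. \textbf{41}, 783--801 (1970)

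\bibitem{MNT} M\'at\'e, A., Nevai, P., Totik, V.: Szeg\H{o}'s extremum problem on the unit circle. Ann. of Math. \textbf{134}, 433--453 (1991)

\bibitem{NA} Mishura, Y., Ralchenko, K., Shklyar, S.: Maximum likelihood estimation for Gaussian process with nonlinear drift. Nonlinear Anal. Model. Control \textbf{23}, 120--140 (2018)

\bibitem{MRS} Mishura, Y., Ralchenko, K., Shklyar, S.: Parameter estimation for Gaussian processes with application to the model with two independent fractional Brownian motions. In: Stochastic Processes and Applications, Springer Proc. Math. Stat., vol. 271, pp. 123--146. Springer (2018)

\bibitem{MRY} Mishura, Y., Ralchenko, K., Yakovliev, M.: Drift parameter estimation in the double mixed fractional Brownian model via solutions of Fredholm equations with singular kernels. arXiv:2603.05244 (2026)

\bibitem{NVV} Norros, I., Valkeila, E., Virtamo, J.: An elementary approach to a Girsanov formula and other analytical results on fractional Brownian motions. Bernoulli \textbf{5}, 571--587 (1999)

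\bibitem{Ritter} Ritter, K.: Asymptotic optimality of regular sequence designs. Ann. Statist. \textbf{24}, 2081--2096 (1996)

\bibitem{SY} Sacks, J., Ylvisaker, D.: Designs for regression problems with correlated errors. Ann. Math. Statist. \textbf{37}, 66--89 (1966)

\bibitem{Sieg} Siegmund, D.: Corrected diffusion approximations in certain random walk problems. Adv. in Appl. Probab. \textbf{11}, 701--719 (1979)

\bibitem{Stein} Stein, M.L.: Predicting integrals of stochastic processes. Ann. Appl. Probab. \textbf{5}, 158--170 (1995)

\end{thebibliography}

\end{document}
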